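# Sampling windows of time-invariant impulsive observers for unstable linear plants: decay rates and asymptotically optimal sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies how irregular the sampling may be if a linear time-invariant impulsive observer, of any order, is to converge exponentially. The plant is linear and detectable, with $p$ simple unstable eigenvalues, no eigenvalue on the imaginary axis, and $m<p$ sensors. The widest admissible window $[T,T+\delta]$ of sampling intervals is determined for large $T$, up to constant factors. In this sense (i) a constant correction gain is optimal, and (ii) no $m$ sensors do better than one output and its first $m-1$ derivatives. For real unstable eigenvalues $a_1>\dots>a_p$, the width is of order $e^{-\eta T}$. Generic sensors have $\eta=(a_{m+1}+\dots+a_p)/m$. For the derivative sensors, $\eta$ is given by an explicit min–max formula and is at most $2(a_2+\dots+a_p)/(m(m+1))$. An example compares the two rates.

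**Keywords.** Impulsive observers, aperiodic sampling, dwell time, fundamental limitations, sensor selection

## 1 Introduction

Observers for irregularly sampled plants are usually designed for a window $[T_{min},T_{max}]$ that contains all sampling intervals. The estimate may be reset with a constant gain [2], corrected continuously through an auxiliary state [3, 4], or both [5]. Convex synthesis conditions for such windows are given in [6], and necessary and sufficient Lyapunov conditions for a given impulsive system in [7]. These results test a proposed window, but do not express the best achievable one in terms of the plant. Limits that hold for all designs are known for other imperfections, such as uncertain delays [8], clock offsets [9], packet losses [10] and finite data rates [11].

Schaum, Feketa, Meurer and Moreno [1] complete the $m$ measured coordinates $Cx$ by unmeasured coordinates $Mx$. They reset only the former, with a diagonal gain $L$, and obtain sufficient values of $T_{min}$ and $T_{max}$ from dissipativity. The matrices $M$ and $L$ are left to the designer. How wide can the window be made by choosing them well, and which $m$ quantities should be measured to make it widest?

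In the present work both questions are answered for long sampling intervals, up to constant factors, for the linear plants of Assumption 1 below.

- Theorem 1 identifies the best width with the reciprocal gain of an optimal exact differentiator. If the $m$ sensors are independent on the unstable subspace, the observer of [1] attains this width.
- Theorem 2 shows that one output and its first $m-1$ derivatives are an optimal choice of sensors, and gives their decay rate. For complex unstable eigenvalues, the rate holds outside a set of $T$ of arbitrarily small density.
- Theorem 3 gives the decay rate for generic sensors when the unstable eigenvalues are real.

With many unstable modes of comparable size, the rate is roughly the sum of the unstable eigenvalues divided by $m$ for generic sensors, and divided by $m(m+1)/2$ for optimal ones. To the author's knowledge, neither law nor the optimality of derivative sensors has appeared before. Gains recomputed from the measured sampling times, as in [12], lie outside the class studied here.

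## 2 Problem formulation

### 2.1 Observation problem

Consider the plant
$$\dot x=Ax,\qquad y_k=Cx(t_k)+w_k,\qquad T\le t_{k+1}-t_k\le T+\delta, \tag{1}$$
with $x\in\mathbb R^n$ and $C\in\mathbb R^{m\times n}$.

**Assumption 1.** The pair $(A,C)$ is detectable and $A$ has no eigenvalue on the imaginary axis. The eigenvalues $\lambda_1,\dots,\lambda_p$ with positive real part are simple, and $1\le m<p$.

Their real parts are denoted by $a_1\ge\dots\ge a_p>0$, and
$$H(s)=a_{s+1}+\dots+a_p,\qquad H(p)=0 .$$

The observers under consideration are
$$\begin{aligned}
\dot{\hat x}&=A\hat x+F_1\xi, & \dot\xi&=F_2\xi, && t\ne t_k,\\
\hat x^+&=\hat x-K(C\hat x-y_k)+F_3\xi, & \xi^+&=F_4(C\hat x-y_k)+F_5\xi, && t=t_k,
\end{aligned}\tag{2}$$
with constant matrices and an auxiliary state $\xi$ of any finite dimension. This class contains the linear versions of the observers in [1–5]. The observer of [1] has no $\xi$, and its gain satisfies $CK=L$ and $MK=0$.

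For $w_k=0$, the vector $\zeta=(\hat x-x,\xi)$ obeys linear equations $\dot\zeta=\mathcal A\zeta$ and $\zeta^+=\mathcal J\zeta$. The window $[T,T+\delta]$ is called *admissible* if, for some observer (2), there are $\kappa>0$ and $\rho<1$ such that
$$\big|\mathcal Je^{\mathcal Ah_k}\cdots\mathcal Je^{\mathcal Ah_1}\big|\le\kappa\rho^k\quad\text{for all }k\text{ and all }h_i\in[T,T+\delta]. \tag{3}$$
By linearity, (3) also gives input-to-state stability (ISS) with respect to $w_k$. The quantity to be determined is
$$\delta_C(T)=\sup\{\delta\in[0,1]:[T,T+\delta]\text{ is admissible}\},$$
with $\sup\emptyset=0$.

For a scalar output $c^\top x$ with $(A,c^\top)$ detectable, the *derivative sensors* are the rows of
$$C_\star=\begin{bmatrix}c^\top\\ c^\top A\\ \vdots\\ c^\top A^{m-1}\end{bmatrix}.$$

### 2.2 Notions from sampled differentiation

Choose coordinates with $A=\operatorname{diag}(A_u,A_s)$ and $C=[C_u\ C_s]$, where $A_u$ carries the unstable eigenvalues. From here on, $A$ and $C$ stand for $A_u$ and $C_u$ unless stated otherwise. This pair is observable, and $C_\star$ keeps its form.

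The notation $X\lesssim Y$ means that $X\le\kappa Y$ for all sufficiently large $T$. Unless stated otherwise, $\kappa$ and the threshold on $T$ depend only on $A$ and $m$. The notation $X\asymp Y$ means $X\lesssim Y\lesssim X$.

Put $\Psi=e^{-AT}$ and $\psi_i=e^{-\lambda_iT}$. By the Cayley–Hamilton theorem, for large $T$ the matrix $\Psi^p$ is a combination of $I,\dots,\Psi^{p-1}$ with coefficients of total modulus at most $1/2$. Hence every power of $\Psi$ is such a combination with total modulus at most $1$. Moreover, every seminorm $q$ satisfies
$$\sum_{k\ge0}q(\Psi^kx)\le2\sum_{k<p}q(\Psi^kx). \tag{4}$$

For an $m\times m$ matrix $R\succ0$, let $|y|_R^2=y^\top Ry$ and $N_R(x)^2=\sum_{k=0}^{p-1}|C\Psi^kx|_R^2$. Define $\Gamma_C(T)\in[1,\infty]$ as the infimum of all $\gamma\ge1$ such that, for some $R\succ0$,
$$|CAx|_R\le\gamma N_R(x)\qquad\text{for all }x\in\mathbb R^p. \tag{5}$$
For fixed $\gamma$, this is a linear matrix inequality in $R$. It states that, along unstable solutions, $\dot y(0)$ can be computed with gain $\gamma$ from the samples $y(0),y(-T),\dots,y(-(p-1)T)$.

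## 3 Admissible sampling windows

The first lemma extracts a differentiator from any convergent observer. It starts from the extremal norm of Rota and Strang [13].

**Lemma 1.** *If $[T,T+\delta]$ is admissible and $0<\delta\le1$, then $\Gamma_C(T)\lesssim1/\delta$.*

**Proof.** Every solution of $\prod_i(\frac{d}{ds}-\lambda_i)\varphi=0$ satisfies the Markov-type inequality
$$\max_{[0,\delta]}|\varphi'|\le\frac{\kappa}{\delta}\max_{[0,\delta]}|\varphi|, \tag{6}$$
with $\kappa$ depending only on $A$. Indeed, $g(\tau)=\varphi(\delta\tau)$ solves the equation with roots $\delta\lambda_i$. The ratio $\max_{[0,1]}|g'|/\max_{[0,1]}|g|$ is jointly continuous in $\delta\in[0,1]$ and in the initial data on the unit sphere, so it is bounded.

Let $\nu(\zeta)$ be the supremum of $|\Pi\zeta|$ over all products $\Pi$ in (3), including the empty one. This is a norm, and no factor $\mathcal Je^{\mathcal Ah}$ increases it.

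Identify $\mathbb R^p$ with the set of $\zeta$ whose stable error and auxiliary state vanish. On this subspace $\mathcal A$ acts as $A$, and $\mathcal J$ fixes every vector of $\ker C$. Define on it
$$q(x)=\max\Big\{|x|,\ \sup_{T\le h\le T+\delta}\nu(\mathcal Je^{Ah}x)\Big\}\le\nu(x).$$
For $u\in\ker C$, the choice $h=T$ gives $q(\Psi u)\ge\nu(u)\ge q(u)$. Applying (6) to linear functionals of $\mathcal Je^{A(T+s)}x$ gives $q(Ax)\lesssim q(x)/\delta$.

Since $A$ and $\Psi$ commute, the norm $\|x\|=\sup_{k\ge0}q(\Psi^kx)$ satisfies
$$\|Ax\|\lesssim\|x\|/\delta,\qquad\|\Psi x\|\le\|x\|,\qquad\|\Psi u\|=\|u\|\quad(u\in\ker C).$$
On the range of $C$, let $|y|_*=\min\{\|z\|:Cz=y\}$. Write $x=z+u$ with $\|z\|=|Cx|_*$ and $u\in\ker C$. Then
$$\|x\|\le\|z\|+\|\Psi x-\Psi z\|\le2|Cx|_*+\|\Psi x\|.$$
Iterating this inequality and using (4) yields
$$|CAx|_*\le\|Ax\|\lesssim\frac1\delta\sum_{k<p}|C\Psi^kx|_* .$$
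By John's theorem [14], a norm in dimension at most $m$ is within a factor $\sqrt m$ of a Euclidean norm. Replacing $|\cdot|_*$ by such a norm, extended to $\mathbb R^m$, gives (5). $\Box$

Conversely, a differentiator supplies a storage function and a gain.

**Lemma 2.** *If (5) holds, then the window with $\delta=2^{-p-1}/\gamma$ is admissible for an observer without auxiliary state. If $\operatorname{rank}C_u=m$, this is the observer of [1] with $L=I$ and a suitable $M$.*

**Proof.** The quadratic form $\mathcal S(x)=\sum_{k\ge0}4^{-k}|C\Psi^kx|_R^2$ satisfies
$$\mathcal S(x)=|Cx|_R^2+\tfrac14\mathcal S(\Psi x),\qquad\mathcal S(Ax)\le4^p\gamma^2\mathcal S(x).$$
The second relation follows by applying (5) to each $\Psi^kx$. The null space of $\mathcal S$ is therefore $A$-invariant and contained in $\ker C$. By observability, $\mathcal S$ is positive definite.

Let $J$ be the projection onto $\ker C$ that is orthogonal for the form $\mathcal S(\Psi\,\cdot)$. For $0\le s\le\delta$,
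$$\mathcal S(Je^{A(T+s)}x)=\tfrac14\mathcal S(\Psi Je^{A(T+s)}x)\le\tfrac14\mathcal S(e^{As}x)\le\tfrac14e^{2^{p+1}\gamma s}\mathcal S(x)\le\tfrac e4\,\mathcal S(x).$$
Since $I-J$ vanishes on $\ker C_u$, it equals $K_uC_u$ for some $K_u$. Use the gain $K=[K_u^\top\ 0]^\top$ for the full plant. The stable error decays autonomously and drives the contraction above, so (3) holds.

If $\operatorname{rank}C_u=m$, then $C_uJ=0$ gives $CK=I$ for the full plant. Any $M\in\mathbb R^{(n-m)\times n}$ with $\ker M=\operatorname{im}K$ then completes $C$ to an invertible matrix. $\Box$

The two lemmas combine to the following characterization.

**Theorem 1.** *Under Assumption 1, $\delta_C(T)\asymp1/\Gamma_C(T)$, uniformly in $C$. The lower bound is attained by a constant correction gain without auxiliary state.*

**Remark 1.** The contraction in Lemma 2 is strict, so it persists for $L=(1-\varepsilon)I$ with small $\varepsilon>0$. This is the range of gains analyzed in [1].

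**Remark 2.** The upper bounds on $\delta$ also constrain the $\mathcal C^1$ nonlinear plants of [1]. Suppose that the plant rests at an equilibrium whose linearization satisfies Assumption 1. Suppose also that the error converges locally exponentially, uniformly over the window. Differentiating the $k$-step error maps at zero then gives (3) for the linearization.

It remains to evaluate $\Gamma_C(T)$. This is done first for the best sensors and then for generic ones.

### 3.1 Optimal sensors

Let $\Gamma_m(T)$ be the infimum of all $\gamma\ge1$ for which there are real coefficients $|\alpha_{jk}|\le1$ with
$$(A/\gamma)^m=\sum_{j=0}^{m-1}\sum_{k=0}^{p-1}\alpha_{jk}(A/\gamma)^j\Psi^k. \tag{7}$$
A relation with $|\alpha_{jk}|\le\kappa$, where $\kappa\ge1$, takes this form when $\gamma$ is replaced by $\kappa\gamma$.

The next proof passes from a matrix interpolant to its characteristic polynomial, a step familiar from spectral Nevanlinna–Pick theory [15].

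**Lemma 3.** *Every $C$ satisfying Assumption 1 has $\Gamma_m\lesssim\Gamma_C$. Moreover, $\Gamma_{C_\star}\lesssim\Gamma_m$.*

**Proof.** Let (5) hold. After replacing $C$ by $R^{1/2}C$, assume $R=I$. The map $(C\Psi^kx)_{k<p}\mapsto CAx$ is well defined and has norm at most $\gamma$. Extending it by zero on the orthogonal complement of its domain gives
$$CA=\sum_{k<p}G_kC\Psi^k,\qquad|G_k|\le\gamma .$$
Put $G(z)=\sum_kG_kz^k$. An eigenvector $v$ of $A$ for $\lambda_i$ satisfies $G(\psi_i)Cv=\lambda_iCv$, and $Cv\ne0$. Thus $P(s,z)=\det(sI-G(z))$ vanishes at every $(\lambda_i,\psi_i)$, which means $P(A,\Psi)=0$.

The polynomial $P$ is monic of degree $m$ in $s$, and its coefficient of $s^jz^k$ has modulus $\lesssim\gamma^{m-j}$. Reducing the powers $\Psi^k$ with $k\ge p$ gives (7) with bounded coefficients.

Conversely, let (7) hold and take $R=\operatorname{diag}(1,\gamma^{-2},\dots,\gamma^{-2(m-1)})$. Then
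$$|C_\star Ax|_R^2=\gamma^2\sum_{j=1}^m\big(c^\top(A/\gamma)^jx\big)^2\le(1+mp)\gamma^2N_R(x)^2,$$
where the term $j=m$ is bounded by (7) and the Cauchy–Schwarz inequality. $\Box$

Relation (7) is analyzed through determinants. Write $\gamma=e^{\eta T}$ with $\eta\ge0$. For a set $S$ of $p$ pairs $(j,k)$ with $0\le j\le m$ and $0\le k<p$, put
$$\Delta(S)=\Big|\det\big[(\lambda_i/\gamma)^j\psi_i^k\big]_{1\le i\le p,\ (j,k)\in S}\Big|.$$
The *profile* of $S$ is $\mu=(\mu_0,\dots,\mu_{p-1})$, where $\mu_k$ counts the pairs at level $k$. For a profile $\mu$, define
$$s_k=\mu_0+\dots+\mu_{k-1},\qquad S_\mu=\{(j,k):j<\mu_k\},\qquad E(\mu)=\eta\sum_{k\ge0}\binom{\mu_k}2+\sum_{k\ge1}H(s_k).$$

**Lemma 4.** *The following estimates hold uniformly in $\eta\ge0$.*

*(a) Every $S$ with profile $\mu$ satisfies $\Delta(S)\lesssim e^{-TE(\mu)}$.*

*(b) If the $\lambda_i$ are real, then $\Delta(S_\mu)\asymp e^{-TE(\mu)}$ for all $\mu$. In general, for each $\varepsilon>0$, this holds on a set $\mathbb T_\varepsilon\subset(0,\infty)$ of lower density at least $1-\varepsilon$. The set and the constants depend only on $A$, $m$ and $\varepsilon$.*

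**Proof.** The exponents $j$ at level $k$ sum to at least $\binom{\mu_k}2$, with equality for $S_\mu$. Each term of the determinant assigns a level $k(i)$ to every mode $i$. Exactly $p-s_k$ modes receive a level of at least $k$, so
$$\sum_ik(i)a_i\ge\sum_{k\ge1}H(s_k).$$
This proves (a).

For $S_\mu$, remove the powers of $\gamma$ and use the Laplace expansion by levels. Each assignment contributes $e^{-T\sum_ik(i)\lambda_i}$ times a nonzero product of Vandermonde determinants. Order complex numbers lexicographically by real and imaginary part. The sum $\sum_ik(i)\lambda_i$ has a unique minimizer, which gives the levels $\ge k$ to the $p-s_k$ smallest eigenvalues for each $k$. Its term cannot cancel. Hence
$$e^{TE(\mu)}\Delta(S_\mu)=|\tau_\mu(T)|+o(1),$$
where $\tau_\mu$ is a nonzero finite sum of imaginary exponentials. For real eigenvalues, $\tau_\mu$ is constant.

In general, choose a $\mathbb Z$-basis of the group generated by the frequencies. Each $\tau_\mu$ is then a nonzero trigonometric polynomial on a torus, evaluated along a linear flow that is equidistributed by the Kronecker–Weyl theorem. Its zero set on the torus has measure zero. Therefore the lower density of $\{T:\min_\mu|\tau_\mu(T)|>\sigma\}$ tends to $1$ as $\sigma\to0$. $\Box$

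A *grouping* is a sequence of integers $m=s_1<s_2<\dots<s_{\ell+1}=p$ with $\mu_k=s_{k+1}-s_k\le m$. It cuts the list $a_{m+1},\dots,a_p$ into consecutive groups of sizes $\mu_1,\dots,\mu_\ell$. Let
$$B_k=a_{s_1+1}+\dots+a_{s_k+1}$$
be the sum of the first entries of the first $k$ groups, and define
$$\eta_m=\min_{\text{groupings}}\ \max_{1\le k\le\ell}\ \frac{B_k}{m+1-\mu_k}. \tag{8}$$
The inner maximum is called the *value* of the grouping.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) Derivative sensors are optimal up to a constant factor: $\delta_C(T)\lesssim\delta_{C_\star}(T)$, uniformly in $C$. In particular, $C$ may depend on $T$.*

*(ii) If the unstable eigenvalues are real, then*
$$\delta_{C_\star}(T)\asymp e^{-\eta_mT}.$$
*In general this holds for $T\in\mathbb T_\varepsilon$, with constants depending also on $\varepsilon$.*

*(iii) The rate satisfies*
$$\frac{2H(m)}{m(m+1)}\le\eta_m\le\min\Big\{\frac{2H(1)}{m(m+1)},\ \frac{H(m)}m\Big\}.$$

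**Proof.** Theorem 1 and Lemma 3 give (i), and reduce (ii) to $\Gamma_m\asymp e^{\eta_mT}$. For a profile $\mu$ and an index $k\ge1$ with $\mu_k\ge1$, let $\mu^{(k)}$ be obtained by moving one unit from level $k$ to level $0$. This raises $s_1,\dots,s_k$ by one, so
$$E(\mu^{(k)})-E(\mu)=\eta(\mu_0+1-\mu_k)-\sum_{l=1}^ka_{s_l+1}. \tag{9}$$

*Upper bound on $\Gamma_m$.* Take $\eta=\eta_m$ and an optimal grouping. Extend it to a profile by $\mu_0=m$ and $\mu_k=0$ for $k>\ell$. Then (9) is nonnegative for $1\le k\le\ell$.

Expand the column $(m,0)$ in the columns of $S_\mu$. By Cramer's rule, each coefficient has modulus $\Delta(S)/\Delta(S_\mu)$, where $S$ has profile $\mu$ or some $\mu^{(k)}$. These ratios are bounded by Lemma 4. Taking real parts gives (7) with bounded coefficients, so $\Gamma_m\lesssim e^{\eta_mT}$.

*Lower bound on $\Gamma_m$.* Let (7) hold with $\gamma=e^{\eta T}$. Let $\mu$ minimize $E$ among the profiles whose entries are all at most $m$. No zero entry precedes a nonzero one, because deleting it would lower $E$.

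Fix $k\ge1$ with $\mu_k\ge1$. If $\mu_0<m$, then $E(\mu^{(k)})\ge E(\mu)$ by minimality. If $\mu_0=m$, then $(m,0)$ is the only pair of $S_{\mu^{(k)}}$ with $j=m$. Expanding this column by (7) and applying Lemma 4 gives
$$e^{-TE(\mu^{(k)})}\lesssim\Delta(S_{\mu^{(k)}})\lesssim e^{-TE(\mu)}.$$
In both cases (9) implies, for a constant $\kappa\ge0$,
$$\sum_{l=1}^ka_{s_l+1}\le(\eta+\kappa/T)(m+1-\mu_k).$$
Replace each $s_k$ by $\min\{p,s_k+m-\mu_0\}$ and discard empty groups. This produces a grouping without increasing any group size or first entry. Hence $\eta_m\le\eta+\kappa/T$, that is, $e^{\eta_mT}\lesssim\gamma$. This proves (ii).

*Lower bound in (iii).* Take an optimal grouping and $1\le j\le m$. The constraint at the last group of size at least $j$, if there is one, gives
$$\sum_{k\ge1:\ \mu_k\ge j}a_{s_k+1}\le\eta_m(m+1-j).$$
Summing over $j$ yields $H(m)\le\sum_{k\ge1}\mu_ka_{s_k+1}\le\eta_m\binom{m+1}2$.

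*Upper bounds in (iii).* The grouping into singletons has value $H(m)/m$. Next put $\eta=H(1)/\binom{m+1}2$ and $\phi(t)=m+1-\lceil t/\eta\rceil$. Choose the group sizes successively by
$$\mu_k=\min\{\phi(B_k),\ p-s_k\}. \tag{10}$$
This gives a grouping of value at most $\eta$ unless $B_k>m\eta$ at some step. Suppose that $k$ is the first such step, and set $s_0=B_0=0$ and $\mu_0=m$.

For $1\le l\le k$, the $\mu_{l-1}$ indices $i=s_{l-1}+2,\dots,s_l+1$ all have $a_i\ge a_{s_l+1}$. Also, $\mu_{l-1}\ge\max\{\phi,1\}$ on $(B_{l-1},B_l]$. Therefore
$$H(1)\ge\sum_{l=1}^k\mu_{l-1}(B_l-B_{l-1})\ge\int_0^{B_k}\max\{\phi,1\}\,dt>\int_0^{m\eta}\phi\,dt=H(1),$$
a contradiction. $\Box$

### 3.2 Generic sensors

In this subsection the unstable eigenvalues are real, $C$ is fixed, and constants may depend on $C$. Take $A=\operatorname{diag}(a_1,\dots,a_p)$ and let $c_1,\dots,c_p$ be the columns of $C$.

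An invertible change of outputs leaves $\Gamma_C$ unchanged. If the first $m$ columns are independent, they can thus be normalized to the identity. With $D=\operatorname{diag}(a_1,\dots,a_m)$ and $d_i=(a_iI-D)c_i$, one then has
$$CAx=DCx+\sum_{i>m}x_id_i. \tag{11}$$

**Assumption 2.** The columns $c_1,\dots,c_m$ are independent. After the normalization, any $m$ of the vectors $c_i$ and $D^jd_i$, with $m<i\le p$ and $0\le j<m$, are independent.

**Remark 3.** Assumption 2 holds outside a proper algebraic set of matrices $C$. It suffices to check that none of the determinants involved vanishes identically. If a selection contains $n_i$ vectors with index $i$, let the $c_i$ be indicator vectors of disjoint sets of sizes $n_i$. The determinant then splits into blocks.

Divide row $l$ of block $i$ by $a_l-a_i$. The columns become powers $-a_l^j$ and possibly $(a_l-a_i)^{-1}=\sum_{k\ge0}a_i^ka_l^{-k-1}$. The block determinant is thus a sum of generalized Vandermonde determinants, at distinct positive nodes, which all have the same sign. It is therefore nonzero.

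A nearly optimal matrix $R$ in (5) is now constructed. Its axis lengths come from a scheduling problem, and its axis directions from a fixed point argument. Throughout, $\eta=H(m)/m$.

Given $r_1\le\dots\le r_m$, let
$$f(s)=\min\sum_{i=s+1}^p\big(r_{b(i)}+k(i)a_i\big), \tag{12}$$
where the minimum runs over all injective maps $i\mapsto(b(i),k(i))\in\{1,\dots,m\}\times\{1,2,\dots\}$.

**Lemma 5.** *There are numbers $r_1\le\dots\le r_m$ and $r_{m+1},\dots,r_p$, and an injective map $\pi:\{1,\dots,m\}\to\{1,\dots,p\}$, with the following properties.*

*(a) $f(i-1)-f(i)=r_i$ for $i>m$, and $f(m-1)-f(m)\ge\max_ir_i$.*

*(b) $r_{\pi(b)}=r_b+\eta$ and $\pi(b)>b$ for all $b\le m$. Every $i$ outside the range of $\pi$ has $r_i\le r_1+\eta$.*

**Proof.** Start with the list $r_1,\dots,r_m$. For $i=p,p-1,\dots,m$ in turn, add $a_i$ to a smallest entry and call the result $g_i$. Then
$$f(s)=\sum_{i>s}g_i\qquad(s\ge m-1).$$
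This is the optimality of the shortest-processing-time rule [16], which is proved by induction as follows.

An optimal map in (12) uses, for each $b$, an initial segment of positions $k=1,\dots,n_b$. Permuting the indices $b$, one may assume that the smallest entry $r_1$ has the largest $n_b$. By rearrangement, the smallest number $a_p$ may be placed at $(1,n_1)$. The cost is then $r_1+a_p$ plus the cost of the remaining assignment with $r_1$ replaced by $r_1+a_p$. Conversely, every optimal assignment of this reduced problem extends in the same way. This completes the induction.

Let $\Phi(r)$ be the sorted list after the step $i=m+1$. The map $\Phi$ is continuous and raises the sum of the entries by $H(m)=m\eta$. It also preserves the property that the largest and smallest entries differ by at most $a_{m+1}$. Thus $\Phi-\eta\mathbf 1$ maps the compact convex set
$$\Big\{r_1\le\dots\le r_m\le r_1+a_{m+1},\ \ \sum_br_b=0\Big\}$$
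into itself. Choose a fixed point by Brouwer's theorem, and put $r_i=g_i$ for $i>m$.

The entries that have appeared up to the step $i=m+1$ are $r_1,\dots,r_p$. The $m$ surviving entries are $r_b+\eta$, which defines $\pi$. Since $\eta>0$ and $r_1,\dots,r_m$ are sorted, $\pi(b)>b$. Every overwritten entry was a minimum of the list at the time, so it is at most $r_1+\eta$. Finally,
$$g_m=r_1+\eta+a_m\ge r_m+\eta=\max_ir_i .\qquad\Box$$

For an $m\times m$ matrix $Q$ with columns $q_b$, put
$$v_i^0(Q)=\begin{cases}Dq_i,&i\le m,\\ d_i,&i>m.\end{cases}$$
Since $\pi(b)>b$, the equations $q_b=v^0_{\pi(b)}(Q)$ have a unique solution $Q^0$. Since $\pi$ is injective, its columns are distinct members of the family $D^jd_i$ with $j<m$. By Assumption 2, $Q^0$ is invertible.

For $\mu\le m$ and a set $I\subset\{m+1,\dots,p\}$ of size $\mu$, the minor of $Q^{-1}C$ with rows $1,\dots,\mu$ and columns $I$ equals
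$$\det\big[(c_i)_{i\in I},\,q_{\mu+1},\dots,q_m\big]\big/\det Q. \tag{13}$$
These minors are nonzero at $Q^0$, again by Assumption 2. Fix $\sigma>0$ so small that they and $\det Q$ remain nonzero on the compact convex set
$$\mathcal Q=\{Q:|q_b-q_b^0|\le\sigma(2+2a_1)^{-b}\text{ for all }b\}.$$
Since $|D|=a_1$ and $\pi(b)>b$, the map $Q\mapsto[v^0_{\pi(b)}(Q)]_b$ sends $\mathcal Q$ into the corresponding set with $\sigma/2$ in place of $\sigma$.

To each $Q\in\mathcal Q$ associate the matrix $R$ defined by
$$|y|_R=\big|\operatorname{diag}(e^{-Tr_1},\dots,e^{-Tr_m})\,Q^{-1}y\big|.$$

**Lemma 6.** *For large $T$ and $Q\in\mathcal Q$, there are linear coordinates $\theta_1,\dots,\theta_p$ on $\mathbb R^p$ in which*
$$N_R(x)^2\asymp\sum_{i=1}^pe^{-2Tr_i}\theta_i^2,\qquad CAx=\sum_{i=1}^p\theta_iv_i(Q),\qquad v_i(Q)=v_i^0(Q)+o(1).$$
*The estimates are uniform on $\mathcal Q$, and the $v_i$ are continuous in $Q$.*

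**Proof.** Let $W$ be the matrix whose row $(b,k)$ is $e^{-Tr_b}$ times row $b$ of $Q^{-1}C\Psi^k$, for $1\le k<p$. Then $N_R(x)^2=|Cx|_R^2+|Wx|^2$.

Let $V(I)$ be the volume spanned by the columns of $W$ indexed by $I$, with $V(\emptyset)=1$. By the Cauchy–Binet formula, it is comparable to the largest modulus of a maximal minor on these columns. With $I_s=\{s+1,\dots,p\}$ and $s\ge m$, the following estimates hold:
$$\begin{aligned}
V(I_s)&\asymp e^{-Tf(s)},\\
V(I_m\cup\{i\})&\lesssim e^{-Tf(m-1)}&&(i\le m),\\
V\big((I_s\setminus\{j\})\cup\{i\}\big)&=o\big(e^{-Tf(s)}\big)&&(i\le s<j).
\end{aligned}\tag{14}$$

The upper bounds follow term by term from (12), because the entry of $W$ in row $(b,k)$ and column $i$ is $O(e^{-T(r_b+ka_i)})$. The second line also uses $a_i\ge a_m$. The third uses $a_i>a_j$ and $k\ge1$.

For the lower bound, let an optimal map in (12) use level $k$ exactly $\mu_k$ times. Only levels $k\le p-s<p$ occur. The rows $(b,k)$ with $b\le\mu_k$ also support an optimal map, since $r_1\le\dots\le r_m$. Expand the minor on these rows by levels. As the $a_i$ are distinct, one term dominates all others exponentially: it gives level $1$ to the first $\mu_1$ columns, level $2$ to the next $\mu_2$, and so on. Up to sign, this term is $e^{-Tf(s)}$ times a product of minors (13). This proves (14).

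Now subtract from column $i$ of $W$ its orthogonal projection onto the columns with index greater than $\max\{i,m\}$. The resulting matrix is $WZ$, with $Z$ continuous in $Q$. By Cramer's rule, each projection coefficient is bounded by a ratio of the third volume in (14) to the first. Hence $Z=I+o(1)$.

The length of each new column is also a ratio of volumes. By (14) and Lemma 5(a), column $i>m$ of $WZ$ has length $\asymp e^{-Tr_i}$, and it is orthogonal to all other columns. The first $m$ columns have length $\lesssim e^{-T\max_ir_i}$.

Set $(\theta_1,\dots,\theta_m)^\top=Q^{-1}Cx$ and $\theta_i=(Z^{-1}x)_i$ for $i>m$. Since $C$ begins with an identity block, these are coordinates and $|\theta|\asymp|x|$. The term $|Cx|_R^2$ equals $\sum_{i\le m}e^{-2Tr_i}\theta_i^2$. The last $p-m$ columns of $WZ$ supply the remaining terms, and the contribution of the first $m$ columns is absorbed. This gives the estimate for $N_R$.

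The formula for $CAx$ follows from (11), because $x_i=\theta_i+o(|\theta|)$ for $i>m$. $\Box$

**Theorem 3.** *Let Assumption 1 hold with real unstable eigenvalues. For every $C$ satisfying Assumption 2, and hence for generic $C$,*
$$\delta_C(T)\asymp\exp\Big(-\frac{a_{m+1}+\dots+a_p}{m}\,T\Big),$$
*with constants depending on $A$ and $C$.*

**Proof.** By Theorem 1, it suffices to show $\Gamma_C(T)\asymp e^{\eta T}$. For large $T$, Lemma 6 shows that the continuous map $Q\mapsto[v_{\pi(b)}(Q)]_b$ sends $\mathcal Q$ into itself. Take a fixed point $Q$ and the associated $R$. Then
$$CAx=\sum_{b=1}^m\theta_{\pi(b)}q_b+\sum_{i\notin\operatorname{im}\pi}\theta_iv_i .$$
Here $|q_b|_R=e^{-Tr_b}$ and $|v_i|_R\lesssim e^{-Tr_1}$. Lemmas 5(b) and 6 therefore give $|CAx|_R\lesssim e^{\eta T}N_R(x)$. Hence $\Gamma_C\lesssim e^{\eta T}$.

For the converse, given $y\in\mathbb R^m$, set $\theta_{\pi(b)}=(Q^{-1}y)_b$ and let all other coordinates vanish. The resulting vector $x$ satisfies
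$$CAx=y,\qquad N_R(x)\lesssim e^{-\eta T}|y|_R. \tag{15}$$
Let $(R',\gamma)$ be any solution of (5). Rescale $R'$ so that $R'\preceq R$ and $|y|_{R'}=|y|_R$ for some $y\ne0$. With $x$ from (15),
$$|y|_R=|CAx|_{R'}\le\gamma N_{R'}(x)\le\gamma N_R(x)\lesssim\gamma e^{-\eta T}|y|_R .$$
Thus $e^{\eta T}\lesssim\gamma$. $\Box$

## 4 Illustration example

Consider a plant with the ten unstable eigenvalues $20,19,\dots,11$. The rate (8) can be computed by hand. A grouping of value at most $\eta$ exists exactly when the rule (10) succeeds for that $\eta$. Indeed, by induction the cut points produced by (10) are at least those of any such grouping.

| Sensors $m$ | Generic rate $H(m)/m$ | Optimal rate $\eta_m$ | Optimal group sizes |
|---|---|---|---|
| 1 | 135 | 135 | nine singletons |
| 2 | 58 | 42 | 2, 2, 1, 1, 1, 1 |
| 3 | 98/3 | 18 | 3, 2, 1, 1 |
| 4 | 81/4 | 10 | 3, 2, 1 |

For $m=3$ the groups are $(17,16,15)$, $(14,13)$, $(12)$ and $(11)$. Their value is
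$$\max\{17/1,\ 31/2,\ 43/3,\ 54/3\}=18 .$$
Measuring $y$, $\dot y$ and $\ddot y$ thus permits a window of order $e^{-18T}$. Three generic sensors permit only $e^{-98T/3}$, and even four generic sensors permit only $e^{-81T/4}$.

## 5 Conclusions

For the unstable linear plants of Assumption 1 and long sampling intervals, the widest window of a time-invariant impulsive observer has been determined up to constant factors. Auxiliary observer states can widen it by at most a constant factor. The choice of sensors can widen it exponentially, and one output with its successive derivatives is optimal. For real unstable eigenvalues, the exact decay rates are $\eta_m$ for these sensors and $H(m)/m$ for generic ones. The generic rate for complex eigenvalues, and the widest window compatible with a prescribed ISS gain, are not determined here.
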